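\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,float}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ro}{R_{\mathrm{one}}}
\newcommand{\Ra}{R_{\mathrm{all}}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}

\title{The price of broadcasting in multi-agent learning with guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents in a network take noisy measurements of a Lipschitz function and communicate by local broadcast, so that all neighbours of a sender hear the same message. With exact data, network coding informs all agents at the rate needed for the hardest agent alone. We show that this fails for learning with pointwise error guarantees, and we find the law that replaces it.

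Assume Gaussian noise, a finite set of estimation points, and measurement locations that are arbitrary but known in advance. Suppose that each agent, served alone, can reach accuracy $\eps$ with $R$ bits per sender. Then, on any connected undirected graph of maximum degree $\Delta$ and for any $\alpha\ge1$, all agents can reach accuracy $\alpha\eps$ together with $(1+\Delta/\alpha^2)(R+\Delta)$ bits per sender, up to logarithmic factors in both quantities. For worst-case locations, the factor $1+\Delta/\alpha^2$ is optimal up to logarithms on every regular graph and every star, even if the senders know the function exactly.
\end{abstract}

\section{Introduction}

Sensors or robots that observe different parts of a phenomenon must cooperate if each of them is to hold a model of the whole. Kowalczyk, Wachel and Rojas \cite{KWR}, building on \cite{WKR}, proposed a scheme in which the agents broadcast numerators and denominators of kernel estimates to their neighbours. Every agent then obtains an error bound at each point of a common grid. Those authors left open what should be sent, and how this choice should depend on the topology.

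The difficulty is that one broadcast has to serve several neighbours with different needs. For exact data this costs nothing asymptotically. A sender mixes the requested values, each receiver cancels those it already has, and the cut-set bound is attained for all agents at once \cite{ACLY,CW}. A learning agent, however, knows its values only approximately. Each cancellation adds an error, and these errors can multiply from hop to hop.

Minimax rates under bit constraints are known when a fusion centre is the only learner \cite{BGMNW,SvZ,ZL}. For general graphs there are statistical guarantees for decentralized gradient descent \cite{RR}, cut-set lower bounds for function computation \cite{XR}, and cut-based time complexities for optimization over bandwidth-limited links \cite{Ty}. Broadcasting to receivers with noisy side information has been studied for a single hop, in the Heegard--Berger problem \cite{HB,TCG} and in transceiver design \cite{TJ}. We know of no earlier result that determines the cost of this noise in multi-hop broadcast networks.

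We work with Gaussian noise and with measurement locations known in advance. The contributions, all stated up to logarithmic factors, are the following.
\begin{itemize}
\item On every graph of maximum degree $\Delta$, all agents can be served together at $1+\Delta/\alpha^2$ times the cost of serving the hardest one alone, with errors larger by a factor $\alpha$ (Theorem~\ref{th:up}). The single-agent cost is optimized over all interactive protocols and is increased by an additive $\Delta$.
\item A converse holds on every graph, with $\Delta$ replaced by a parameter $\Delta_*$ that lies between the average and the maximum degree (Theorem~\ref{th:low}). The two bounds match whenever $\Delta_*$ is comparable to $\Delta$, in particular on regular graphs and stars.
\item On such graphs, the worst-case price of serving everyone is therefore a factor $\Delta$ in bits at equal accuracy, or a factor $\sqrt{\Delta}$ in accuracy at an equal number of bits. The number of hops does not enter, and neither does the input dimension.
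\end{itemize}

Section~2 defines the model. Section~3 gives a necessary condition in terms of local kernel estimates. Section~4 constructs and analyses the protocol, Section~5 proves the converse, and Section~6 concludes. The lemmas are proved in the Appendix.

\section{Problem formulation}

\subsection{Network setup}
The agents are the nodes of a connected undirected graph $\mathcal{G}=(\cM,\mathcal{E})$, with $M=|\cM|\ge2$. Agent $k$ has neighbourhood $\cN_k$ and degree $d_k$, and $\Delta=\max_k d_k$. For $S\subset\cM$, we write $\partial S$ for the set of agents outside $S$ that have a neighbour in $S$.

The agents share a random seed that is independent of the measurements. A \emph{protocol} is a finite list of broadcasts, whose senders and lengths may depend on the seed but not on the measurements. Each message is a function of the seed, the sender's measurements and the messages it has heard. All neighbours of the sender hear it. The \emph{budget} of a protocol is the largest total number of bits that one agent sends.

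\subsection{Phenomenon and observations}
Agent $k$ holds measurements
\[
y_{k,n}=m(\xi_{k,n})+\eta_{k,n},\qquad n=1,\dots,t_k .
\]

\textit{Assumption} 1. The function $m\colon[0,1]^p\to[-L,L]$ is $L$-Lipschitz for the Euclidean norm, and $L>0$ is known.

\textit{Assumption} 2. The locations $\xi_{k,n}$ are arbitrary and deterministic. They are known, together with $\mathcal{G}$, when the protocol is designed.

\textit{Assumption} 3. The noises $\eta_{k,n}$ are independent centred Gaussian variables with known variances $\sigma_k^2>0$.

Fix a finite nonempty set $\cX\subset[0,1]^p$ of estimation points and $0<\delta\le1/4$. Agent $k$ is \emph{$\eps$-accurate} if its final estimate satisfies $\mathbb{P}\{|\hat m_k(x)-m(x)|>\eps\}\le\delta$ for every admissible $m$ and every $x\in\cX$. Let $R_k(\eps)$ be the least budget that makes $k$ $\eps$-accurate when the whole network works for $k$. We compare
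\[
\Ro(\eps):=\max_{k}R_k(\eps)
\]
with $\Ra(\eps)$, the least budget of one protocol that makes all agents $\eps$-accurate.

Throughout, $0<\eps\le L/2$ and $\Lambda:=\log(M|\cX|L/(\eps\delta))$. The letters $c,C,C_0,C_1$ denote positive absolute constants, and $\tO(a)$ stands for a quantity bounded by $C\Lambda^Ca$. A \emph{word} is a message of $O(\Lambda)$ bits.

\section{Local modelling -- a cut condition}

Put $h=2\eps/L$ and choose a maximal set $\cC\subset\cX$ whose points, called \emph{sites}, are more than $2h$ apart. An estimate at all sites extends to $\cX$ with an additional error of at most $4\eps$.

Let $\kappa_k(x)$ count the locations of agent $k$ within distance $h$ of a site $x$, and let $\hat\mu_k(x)$ be the mean of the corresponding measurements. This is the local estimator of \cite{KWR} with the box kernel. For $S\subset\cM$, define the weights and the pooled estimate
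\[
w_k(x):=\frac{64\eps^2\kappa_k(x)}{\sigma_k^2},\qquad w_S(x):=\sum_{k\in S}w_k(x),\qquad
\hat\mu_S(x):=\sum_{k\in S}\frac{w_k(x)}{w_S(x)}\hat\mu_k(x),
\]
where terms of zero weight are omitted. If $w_S(x)>0$, the bias is at most $2\eps$ and the variance is $64\eps^2/w_S(x)$. Hence, with probability at least $1-\delta'$,
\begin{equation}\label{eq:local}
|\hat\mu_S(x)-m(x)|\le2\eps+8\eps\sqrt{2\log(2/\delta')/w_S(x)} .
\end{equation}
The \emph{blind set} of $S$ is $B(S):=\{x\in\cC:w_S(x)<1\}$, and $B_k:=B(\{k\})$.

\begin{lemma}\label{L:cut}
Under Assumptions 1--3, if $\Ro(\eps)<\infty$, then $|B(S)|\le8\Ro(\eps)\,|\partial S|$ for every nonempty $S\subset\cM$.
\end{lemma}
\begin{proof} Given in the Appendix. \end{proof}

This is the only property of the single-agent protocols that we use. From now on $R:=8\Ro(\eps)+1$, so that
\begin{equation}\label{eq:cut}
|B(S)|\le R\,|\partial S|\qquad\text{for all nonempty }S\subset\cM .
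\end{equation}

\section{Distributed modelling -- coded aggregation}

The protocol never mixes a decoded value again. Every mixture is computed from original measurements, and so is every term subtracted from it. This keeps errors from multiplying. Since a single agent may lack the necessary measurements, both computations are carried out by teams of agents.

Let $\bar\Delta$ be the least power of two exceeding $\Delta$. Fix a power of two $g\in[2,\bar\Delta]$, the number of requests mixed together, and put
\[
b:=\bar\Delta/g,\qquad J:=\{1,2,4,\dots,g\},\qquad \rho:=|J|R .
\]

\subsection{Relays}
We maintain disjoint \emph{parts} $P\subset\cM$. Each has a nonempty connected set $\Gamma(P)\subset P$ of \emph{relays}, and every member of $P$ is in $\Gamma(P)$ or adjacent to it. Agents in no part are \emph{free}, and initially all agents are free. A part is \emph{$\ell$-tight} if it contains a set $S$ with $S\cap\Gamma(P)\ne\emptyset$ and $|\partial S|\le\ell/2$.

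For the \emph{levels} $\ell=\bar\Delta,\bar\Delta/2,\dots,1$, in this order, perform two steps.
\begin{itemize}
\item \emph{Attachment.} Give all agents independent ranks, uniform on $[0,1]$. Each free agent of degree greater than $\ell/2$ picks its neighbour of lowest rank. Picked agents become relays. A picked free agent forms a new one-element part and is called a \emph{root}. Each picker that is still free joins the part of its pick. It is called a \emph{listener of level $\ell$}, and its pick is its \emph{hub}.
\item \emph{Linking.} Repeat the following until all parts are $\ell$-tight. For each part $P$ that is not, fix $z\in\Gamma(P)$ and more than $\ell/2$ paths from $z$ to $\cM\setminus P$ that share only $z$. On each path take the first edge leaving $P$. Draw fresh ranks, and let $P$ pick the edge whose outer end has the lowest rank. Both ends become relays, and a free end becomes a root. Parts joined by picked edges are united.
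\end{itemize}
The linking step adapts the connector paths used in \cite{CGK} to pack connected dominating sets. Here no assumption is made on the vertex connectivity.

\begin{lemma}\label{L:relay}
The construction is well defined, and it ends with the single part $\cM$. Roots and listeners created at level $\ell$ have degree at most $\ell$. The hub of a listener is a root or a listener of a higher level. Each agent is a relay at the end of level $\ell$ with probability at most $C\log^2M/\ell$.
\end{lemma}
\begin{proof} Given in the Appendix. \end{proof}

\subsection{Teams}
A \emph{team} $Q$ consists of a set of members, a connected \emph{backbone} $\Gamma(Q)\subset\cM$, and a \emph{leader}, who is a member in the backbone. Every member is in the backbone or adjacent to it. The backbone may contain non-members. A single agent is a team, and so is a part, with any of its relays as the leader.

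At the start of the protocol, agents \emph{announce} (broadcast) some of their values $\hat\mu_k(x)$. For $j\in J$, a site $x$ is \emph{$j$-covered} by $Q$ if one of the following holds:
\begin{enumerate}
\item[(a)] some member $k$ with $w_k(x)\ge1/j$ is in the backbone or has announced $\hat\mu_k(x)$;
\item[(b)] the members with $w_k(x)<1/j$ have total weight at least $1$.
\end{enumerate}
The \emph{missing set} $D(Q)$ consists of the sites that fail to be $j$-covered for some $j\in J$. Thus $D(\{k\})=B_k$, and $D(Q)$ can only shrink when the members or the backbone are enlarged.

\begin{lemma}\label{L:hall}
Under \eqref{eq:cut}, the announcements can be chosen, at most $\rho$ per agent and level, so that every part at the end of level $\ell$ has $|D(P)|\le\ell\rho/2$ and the final part has an empty missing set.
\end{lemma}
\begin{proof} Given in the Appendix. \end{proof}

For each $j\in J$, make each agent a \emph{$j$-helper} independently with probability $\min\{1,C_0\Lambda/j\}$. For $x\notin D(Q)$, define $\hat\mu_{Q,j}(x)$ as follows. If (a) holds, it is the estimate of one fixed member as in (a). Otherwise it is the pooled estimate of the $j$-helpers among the members in (b). By the Chernoff bound, these helpers have total weight at least $1/j$, except with probability $e^{-C_0\Lambda/8}$. We assume for now that no exception occurs.

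Let $z$ be the leader of $Q$. For a power of two $s\le\bar\Delta$, put $j(s)=\max\{1,s/b\}\in J$ and
\[
\nu_{Q,s}(x):=\begin{cases}\hat\mu_z(x),&x\notin B_z,\\ \hat\mu_{Q,j(s)}(x),&x\in B_z\setminus D(Q).\end{cases}
\]
The team can compute any $n$ signed sums of these values. Its $j(s)$-helpers broadcast their $n$ partial sums. The backbone adds all terms along a spanning tree and sends the totals back along it. Each of these agents sends $O(n)$ words. Sums that avoid $B_z$ need no helpers, and a team whose only member and backbone agent is its leader needs no communication.

Let $\Omega$ be the event that each local or pooled estimate used, of weight at least $1/j$, has squared error at most $Cj\Lambda\eps^2$. On $\Omega$, for every $F\subset\cC\setminus D(Q)$ with $|F|\le gs\rho$,
\begin{equation}\label{eq:energy}
\max_{x\in F}\bigl(\nu_{Q,s}(x)-m(x)\bigr)^2\le Cg\Lambda\eps^2,\qquad
\frac1{s\rho}\sum_{x\in F}\bigl(\nu_{Q,s}(x)-m(x)\bigr)^2\le Cg\Lambda\eps^2 .
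\end{equation}
The first bound holds because $j(s)\le g$. The second is immediate if $j(s)=1$. Otherwise, the less accurate estimates occur only on $B_z$, and $|B_z|\,j(s)\le\bar\Delta\rho\cdot s/b=gs\rho$.

\subsection{Transfers}
An \emph{$s$-sketch} of a vector $(a_x)_{x\in F}$ is the count sketch of \cite{CCF}. Using the seed, assign to each site an independent uniform sign and one of $10s\rho$ buckets, and record the signed sum in each bucket. Repeat this independently $T$ times, where $T$ is the least odd integer above $C_1\Lambda$.

\begin{lemma}\label{L:sketch}
Let $U\subset F$ with $|U|\le s\rho$, and let $a\in\mathbb{R}^F$ and $a'\in\mathbb{R}^{F\setminus U}$ be fixed. From their $s$-sketches, made with the same signs and buckets, one can compute numbers $\hat a_x$, $x\in U$, each of which satisfies
\[
(\hat a_x-a_x)^2\le\frac1{s\rho}\sum_{x'\in F\setminus U}(a_{x'}-a'_{x'})^2
\]
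with probability at least $1-e^{-T/6}$.
\end{lemma}
\begin{proof} Given in the Appendix. \end{proof}

A \emph{transfer of level $\ell$} has a source team $Q$, with leader $z$, and at most $g$ receiving teams $Q_i$ with $|D(Q_i)|\le\ell\rho$. Either $\Gamma(Q_i)\subset\Gamma(Q)$ for all $i$, or the source is a hub and the receivers are some of its listeners. Its purpose is to supply $Q_i$ with estimates on $E_i:=D(Q_i)\setminus D(Q)$. It has two steps.
\begin{enumerate}
\item For $s=\ell$, and for each power of two $s$ with $b\le s<\ell$, split the receivers into at most $\ell/s$ \emph{lanes} of at most $gs/\ell$ receivers. This is possible because $gb\ge\ell$. The source computes $s$-sketches of $\nu_{Q,s}$ on the sets
\[
\Bigl(\bigcup_iE_i\Bigr)\cap B_z\qquad\text{and, for each lane,}\qquad\Bigl(\bigcup_{i\in\text{lane}}E_i\Bigr)\setminus B_z .
\]
Each set has at most $gs\rho$ sites. (For the first set and $s<\ell$, use $|B_z|\le gb\rho$.) The sketches are delivered to the backbones of the receivers.
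\item Each $Q_i$ takes the two sets used for $s=\ell$, removes $D(Q_i)$ from them, and sketches $\nu_{Q_i,\ell}$ on what remains. By Lemma~\ref{L:sketch}, its backbone obtains \emph{decoded values} on $E_i$.
\end{enumerate}
In a transfer, a backbone agent sends $\tO(\ell\rho)$ words for each participating team whose backbone contains it, and receiving listeners send nothing. A $j$-helper sends $\tO(jb\rho)$ words, because the source's lane sketches need no helpers and $j(s)=j$ implies $s\le jb$.

For a power of two $s\ge b$, the \emph{$s$-packet} of $Q_i$ consists of the decoded values if $s\ge\ell$, and of the two $s$-sketches covering $E_i$ if $s<\ell$. It has $\tO(s\rho)$ words. On $\Omega$, and provided that all uses of Lemma~\ref{L:sketch} succeed,
\begin{equation}\label{eq:packet}
\begin{gathered}
\text{an agent $k$ with $|B_k|\le s\rho$ that holds the $s$-packet of $Q_i$}\\
\text{can estimate $m$ on $B_k\cap E_i$ with error at most $C\eps\sqrt{g\Lambda}$.}
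\end{gathered}
\end{equation}
For decoded values, this follows from \eqref{eq:energy} applied to $Q$ and $Q_i$. For a sketch on a set $F$, agent $k$ applies Lemma~\ref{L:sketch} with $U=F\cap B_k$ and $a'=\hat\mu_k$, and we use \eqref{eq:energy} for $Q$ and $\{k\}$.

\subsection{The protocol}
Teams with disjoint members and with backbones inside $\Gamma(P)$ are combined in \emph{merging rounds}. Place a token at each leader, and process a rooted spanning tree of $\Gamma(P)$ from the leaves upwards. A vertex holding exactly one token passes it to its parent, if it has one. A vertex holding $q\ge2$ tokens keeps them and splits their teams into $\lceil q/g\rceil$ groups of at most $g$. Each group becomes one team, led by one of its old leaders. Its backbone is the union of the old backbones and the paths travelled by its tokens.

Since $q\le\Delta+1\le gb$, the token paths add a vertex to at most $b$ backbones per round. Since $\lceil q/g\rceil\le2q/3$ and at most one token is left over, a single team remains after $O(\log M)$ rounds.

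\begin{algorithm}[H]
\caption{Coded exchange and aggregation}\label{Alg}
\begin{algorithmic}[1]
\State Make the announcements of Lemma~\ref{L:hall}.
\For{$\ell=\bar\Delta,\bar\Delta/2,\dots,1$}
\State Each hub splits its level-$\ell$ listeners into at most $b$ groups of at most $g$, and runs a level-$\ell$ transfer to each group.
\For{each part $P$ present at the end of level $\ell$}
\State Take as teams the parts of the previous level and the new roots that lie in $P$.
\State Run merging rounds until one team remains. After each round, run a level-$\ell$ transfer from each new team to the teams that formed it.
\State Run a level-$\ell$ transfer from $P$ to the remaining team.
\EndFor
\EndFor
\For{$\ell=\bar\Delta,\bar\Delta/2,\dots,1$}
\State Each hub with a level-$\ell$ listener broadcasts the $s$-packets, $b\le s\le b\ell$, of its chain.
\EndFor
\end{algorithmic}
\end{algorithm}

The \emph{chain} of a root lists the transfers of lines 6--7 in which it is a member of a receiver, each together with that receiver. The chain of a listener is its transfer in line 3, followed by the chain of its hub. By Lemma~\ref{L:relay}, a chain has $O(\log^2M)$ entries. The chain of agent $k$ begins with the receiver $\{k\}$. The source of each entry is the receiver of the next, and the last source is the final part.

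Algorithm~\ref{Alg} puts a heavy load on a few random agents. The full protocol therefore draws $\Delta$ independent \emph{plans}, each consisting of relays, announcements, teams and helpers. It assigns each site to a uniformly random plan, and runs each plan on its own sites only.

\begin{theorem}\label{th:up}
Let Assumptions 1--3 hold, and let $\alpha\ge1$, $0<\eps\le L/2$ and $\Ro(\eps)<\infty$. There is a protocol with budget
\[
\tO\Bigl(\Bigl(1+\frac{\Delta}{\alpha^2}\Bigr)\bigl(\Ro(\eps)+\Delta\bigr)\Bigr)
\]
such that, for every admissible $m$, with probability at least $1-\delta$,
\[
\max_{k\in\cM}\max_{x\in\cX}|\hat m_k(x)-m(x)|\le C\alpha\eps\sqrt{\Lambda}.
\]
\end{theorem}

\begin{proof}
Let $g$ be the largest power of two not exceeding $\min\{\bar\Delta,2\alpha^2\}$. Then $b\le1+2\Delta/\alpha^2$. We first consider one plan, run on all sites.

\emph{Accuracy.} Listeners and roots created at level $\ell$ have $|B_k|\le d_kR\le\ell\rho$. Parts of the previous level have missing sets of size at most $\ell\rho$ by Lemma~\ref{L:hall}, and merging does not enlarge missing sets. Hence all transfers are admissible.

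A root lies in the backbone of every receiver in its chain, so it holds all packets of that chain. A listener of level $\ell$ holds all packets of its own transfer. By induction over decreasing levels, it obtains in line 9 the $s$-packets of the rest of its chain for $s\le b\ell$. Indeed, its hub is a root or a listener of a higher level, and so already holds them. Every agent $k$ thus has the $s$-packets of its whole chain for some $s$ with $|B_k|\le s\rho$.

Let $x\in B_k$. The site $x$ is missing for the first receiver in the chain of $k$, but not for the last source. In some entry it is therefore missing for the receiver and not for the source, and \eqref{eq:packet} applies. At the other sites, $k$ uses $\hat\mu_k$. Its error on $\cX$ is at most $C\eps\sqrt{g\Lambda}$.

\emph{Load.} During level $\ell$, a relay lies in $O(b\log M)$ backbones in each of the $O(\log M)$ merging rounds. As a hub it runs at most $b$ further transfers and sends $\tO(b\ell\rho)$ words in line 9. An agent acts as a helper in $O(\log^2M)$ transfers in total. Including its announcements, agent $k$ thus sends $\tO(b\rho H_k)$ words, where
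\[
H_k:=1+\sum_\ell \ell\,\mathbf{1}\{k\text{ is a relay at the end of level }\ell\}+\sum_{j\in J}j\,\mathbf{1}\{k\text{ is a $j$-helper}\}.
\]
We have $H_k\le C\Delta$, and $\E H_k=\tO(1)$ by Lemma~\ref{L:relay}.

\emph{Balancing.} Now take the $\Delta$ independent plans. With sufficiently large constants, each of the following holds with probability at least $0.9$.
\begin{enumerate}
\item[(i)] For every $k$, the sum of $H_k$ over the plans is $\tO(\Delta)$. This follows from the Chernoff bound.
\item[(ii)] All helper sets have the weight required in Section~4.2. There are at most $M^C|\cX|$ of them.
\item[(iii)] After restriction to the sites of their plan, the size bounds on the sets $B_k$, on the receivers' missing sets and on the announcement lists hold with $\rho$ replaced by $\rho':=\lceil2\rho/\Delta+C\Lambda\rceil$.
\end{enumerate}
For (iii), note that there are at most $M^C$ such sets, each with a bound $a\rho$ where $a\ge1$. The number $n$ of its retained sites satisfies $\E e^n\le e^{2a\rho/\Delta}$, so $n>2a\rho/\Delta+C\Lambda$ has probability at most $e^{-C\Lambda}$.

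Fix plans and an assignment satisfying (i)--(iii). The analysis used $\rho$ only through the bounds in (iii), so each plan may be run with $\rho'$ in place of $\rho$. Each agent then sends $\tO(b\rho'\Delta)=\tO(b(R+\Delta))$ words in total.

\emph{Words and confidence.} Round each agent's term in each estimate to a multiple of $\eps/M$, which changes the estimate by at most $\eps$. Represent these multiples as integers modulo $2^{\lceil C\Lambda\rceil}$. On $\Omega$, the announced values, the bucket totals and their differences are at most $2|\cX|(L+C\eps\sqrt{g\Lambda})$ in absolute value, so they are represented correctly.

By \eqref{eq:local} and a union bound over at most $M^C|\cX|$ estimates, $\mathbb{P}(\Omega)\ge1-\delta/2$. No decoded value is ever sketched, so all sketched vectors are independent of the seed. Lemma~\ref{L:sketch} therefore applies conditionally on the measurements. For large $C_1$, its at most $M^C|\cX|$ uses all succeed with probability at least $1-\delta/2$.
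\end{proof}

\section{A worst-case experiment}

We now show that the factor in Theorem~\ref{th:up} cannot be improved in general. Define
\[
\Delta_*:=\max_{\emptyset\ne K\subset\cM}\frac{\sum_{k\in K}d_k}{\bigl|\bigcup_{k\in K}\cN_k\bigr|}.
\]
Always $\Delta_*\le\Delta$, and the choice $K=\cM$ shows that $\Delta_*$ is at least the average degree. For regular graphs and stars, $\Delta_*=\Delta$.

\begin{theorem}\label{th:low}
Let $\mathcal{G}$ be any connected graph, $\alpha\ge1$, $0<\eps\le L/(6\alpha)$, and $r$ a positive integer. Let $\cX$ contain at least $r\sum_kd_k$ points, with pairwise distances at least $6\alpha\eps/L$. There are locations and a noise level, satisfying Assumptions 2--3, for which
\[
\Ro(\eps)\le r\lceil\log_2(2L/\eps)\rceil
\qquad\text{and}\qquad
\Ra(\alpha\eps)\ge c\,r\Bigl(1+\frac{\Delta_*}{\alpha^2\log(1/\delta)}\Bigr).
\]
The second bound holds even if every message may depend on $m$ and on all measurements in the network.
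\end{theorem}

\begin{proof}
\emph{The experiment.} Choose disjoint sets $U_k\subset\cX$ with $|U_k|=rd_k$. Agent $k$ measures once at each point of $\cX\setminus U_k$, with noise variance $\sigma^2=\eps^2/(8\log(2/\delta))$. Each noise is then at most $\eps/2$ in absolute value with probability at least $1-\delta$. To serve $k$ alone, each neighbour sends $r$ measurements from $U_k$, clipped to $[-L,L]$ and quantized with error at most $\eps/2$. This gives the first bound.

Now take a protocol with budget $R'$ that makes all agents $\alpha\eps$-accurate. Put $A=6\alpha\eps$, and let the values $\theta_x=m(x)$, $x\in\cX$, be independent and uniform on $[0,A]$. By the separation of $\cX$, they extend to an admissible function. For $x\in U_k$, let
\[
\phi_x=\mathbf{1}\{\hat m_k(x)>A/2\},\qquad f_x(t)=\E[\phi_x\mid\theta_x=t].
\]
Then $f_x\le1/4$ on $[0,A/3]$ and $f_x\ge3/4$ on $(2A/3,A]$. Consequently $I(\theta_x;\phi_x)\ge c$. The measurements $y_k$ are independent of $\theta_{U_k}$, and $k$ hears at most $d_kR'$ bits. Thus $crd_k\le d_kR'\log2$, which gives the term $cr$.

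\emph{A common noisy copy.} Let $K$ attain $\Delta_*$. Let $\Pi$ be the list of all broadcasts of $\bigcup_{k\in K}\cN_k$, and let $\omega$ be the seed. Put $\tau:=R'\,|\bigcup_{k\in K}\cN_k|\log2$, which bounds the entropy of $\Pi$ given $\omega$. For $k\in K$, the estimate $\hat m_k$ is a function of $(\omega,\Pi,y_k)$. Since the noise vectors $\eta_k$ are independent,
\begin{equation}\label{eq:noiseinfo}
\sum_{k\in K}I(\eta_k;\Pi\mid\theta,\omega)\le\tau .
\end{equation}

Draw $Z\sim\cN(0,\frac{\sigma^2}{2}\mathbb{I})$ in $\mathbb{R}^{\cX}$, independently of everything else, and put $V=\theta+Z$. Write $Z_k$ and $V_k$ for their restrictions to $\cX\setminus U_k$. For each $k\in K$, apply Lemma~\ref{L:couple} of the Appendix, after scaling, to the law of $\eta_k$ given $(\theta,\Pi,\omega)$. Use the resulting coupling to draw a vector $\eta_k'$ from $Z_k$, with independent auxiliary randomness for different $k$.

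Put $y'_k=\theta_{\cX\setminus U_k}+\eta_k'$. Then $(\theta,\Pi,\omega,y_k')$ has the same law as $(\theta,\Pi,\omega,y_k)$, and
\begin{equation}\label{eq:simulate}
\E\,\KL\Bigl(\mathrm{law}(y_k'\mid\theta,\Pi,\omega,V)\,\Big\|\,\cN\bigl(V_k,\tfrac{\sigma^2}2\mathbb{I}\bigr)\Bigr)\le2I(\eta_k;\Pi\mid\theta,\omega).
\end{equation}
For $x\in U_k$, $k\in K$, let $\phi'_x$ be computed like $\phi_x$, but from $y_k'$. The $y_k'$ are independent given $(\theta,\Pi,\omega,V)$, and the reference laws in \eqref{eq:simulate} depend only on $V$. Hence, by \eqref{eq:noiseinfo},
\begin{equation}\label{eq:infoup}
I(\theta;\phi'\mid V)\le I(\theta;\Pi\mid V,\omega)+I\bigl(\theta;(y_k')_{k\in K}\mid\Pi,V,\omega\bigr)\le3\tau .
\end{equation}

\emph{Each decision still carries information.} For $x\in U_k$, the construction of $\phi'_x$ does not use $Z_x$. So $\phi'_x$ and $V_x$ are independent given $\theta_x$, and $\E[\phi_x'\mid\theta_x]=f_x(\theta_x)$. The pairs $(\theta_x,V_x)$ are independent. Subadditivity of entropy and Lemma~\ref{L:scalar} of the Appendix give
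\[
I(\theta;\phi'\mid V)\ge\sum_{k\in K}\sum_{x\in U_k}I(\theta_x;\phi_x'\mid V_x)\ge c\,\frac{\sigma^2}{A^2}\,r\sum_{k\in K}d_k .
\]
Together with \eqref{eq:infoup}, this yields $R'\ge cr\Delta_*\sigma^2/A^2$, which is the remaining term.
\end{proof}

Taking $r\ge\Delta$ absorbs the additive term in Theorem~\ref{th:up}. On every graph with $\Delta_*\ge c\Delta$, and for $\alpha\ge C\sqrt\Lambda$, these instances therefore attain the factor $1+\Delta/\alpha^2$ up to powers of $\Lambda$.

The loss is caused by the receivers' noise alone. If the measurements in this experiment were exact, each agent could broadcast $r$ modular sums of the quantized values requested by its neighbours, and $\Ra(\eps)$ would be $O(r\log(L/\eps))$. By contrast, the data-processing bounds of distributed estimation \cite{BGMNW} rest on the noise of the senders.

\section{Conclusions}

For pointwise learning over local broadcast, with Gaussian noise and known locations, the cost of serving all agents exceeds that of serving the hardest one by at most a factor $1+\Delta/\alpha^2$, up to logarithms and an additive term. This factor is attained on regular graphs and stars. The protocol also gives a topology-based rule for data sharing, as asked for in \cite{KWR}: its relays depend on the graph alone, while the locations determine which sites enter each message.

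We count bits rather than delay, and we have not optimized the logarithmic factors. It remains open to treat locations that are unknown or chosen in closed loop, and to find the exact price on graphs with $\Delta_*\ll\Delta$.

\section*{Appendix}

\begin{proof}[Proof \textnormal{(}of Lemma~\ref{L:cut}\textnormal{)}]
Fix $k\in S$ and an optimal protocol for $k$. For independent uniform signs $\theta_x$, $x\in B(S)$, let
\[
m(\xi)=\sum_{x\in B(S)}\theta_x\bigl(2\eps-L\|\xi-x\|_2\bigr)_+ .
\]
The summands have disjoint supports, so $m$ is admissible. The sign of $\hat m_k(x)$ equals $\theta_x$ with probability at least $3/4$. By Fano's inequality for each sign, $I(\theta;\hat m_k)\ge0.13\,|B(S)|$, in nats.

All messages sent by $S$, and hence $\hat m_k$, are determined by the seed, the measurements of $S$ and the broadcasts of $\partial S$. Comparison with the law under $m=0$ bounds the information in these measurements by
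\[
\sum_{x\in B(S)}\sum_{i\in S}\frac{2\eps^2\kappa_i(x)}{\sigma_i^2}\le\frac{|B(S)|}{32}.
\]
The broadcasts add at most $\Ro(\eps)|\partial S|\log2$. The claim follows because $0.13-1/32>(\log2)/8$.
\end{proof}

\begin{proof}[Proof \textnormal{(}of Lemma~\ref{L:relay}\textnormal{)}]
Both steps keep the relays of a part connected and keep every member equal or adjacent to a relay. After attachment at level $\ell$, free agents have degree at most $\ell/2$. This proves the degree claim. A picked agent does not become a listener in the step in which it is picked, which proves the claim about hubs.

Suppose that the paths required for linking do not exist for $P$ and $z$. By Menger's theorem, some set $W\not\ni z$ of size at most $\ell/2$ meets every path from $z$ to $\cM\setminus P$. The component $S$ of $z$ in $\mathcal{G}-W$ satisfies $S\subset P$ and $\partial S\subset W$. So $P$ is $\ell$-tight, and linking is well defined.

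A root created during linking forms an $\ell$-tight part, and a union that contains a tight part is tight. Each non-tight part is united with another part. Hence the number of non-tight parts at least halves in each repetition, and there are at most $1+\log_2M$ repetitions. At level $1$, tightness forces $\partial S=\emptyset$, so $S=\cM$.

In each drawing of ranks, at most $M$ pickers select the lowest-ranked agent from lists of more than $\ell/2$ agents, fixed before the drawing. With $q=\min\{1,4\log M/\ell\}$, a given agent is selected with probability at most
\[
q+M(1-q)^{\ell/2}\le\frac{4\log M}{\ell}+\frac1M .
\]
An inner end other than $z$ belongs to one path of one part, and so is selected with probability at most $2/\ell$. Since $\ell\le2M$, summing over the drawings at levels $\ell,2\ell,\dots,\bar\Delta$ gives the last claim.
\end{proof}

\begin{proof}[Proof \textnormal{(}of Lemma~\ref{L:hall}\textnormal{)}]
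Fix $j\in J$, a part $P$ at the end of level $\ell$, and a set $S$ witnessing its tightness. Let $U$ be the set of sites that would not be $j$-covered by $P$ without announcements. Call $k\in P\setminus\Gamma(P)$ \emph{eligible} for $x\in U$ if $w_k(x)\ge1/j$. Assign as many sites of $U$ as possible to eligible agents, at most $R$ to each, and let the agents announce these sites.

By the deficiency form of Hall's theorem, the number of unassigned sites is
\[
\max_{W\subset P\setminus\Gamma(P)}\bigl(|U_W|-R|W|\bigr),
\]
where $U_W$ consists of the sites of $U$ whose eligible agents all lie in $W$. For $x\in U_W$, every agent of $P\setminus W$ has weight less than $1/j$. Their total weight is less than $1$, because (b) fails. Thus $U_W\subset B(S\setminus W)$.

The set $S\setminus W$ contains a relay, so it is nonempty, and $\partial(S\setminus W)\subset\partial S\cup W$. By \eqref{eq:cut}, at most $R|\partial S|\le\ell R/2$ sites are unassigned. At level $1$ there are none. Taking the union over $j\in J$ proves the lemma, since the parts of one level are disjoint.
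\end{proof}

\begin{proof}[Proof \textnormal{(}of Lemma~\ref{L:sketch}\textnormal{)}]
This is the argument of \cite{CCF}. In each repetition, subtract the two sums in the bucket of $x$ and multiply by the sign of $x$. Another site of $U$ falls into this bucket with probability at most $1/10$. The contribution of $F\setminus U$ has second moment $\sum(a_{x'}-a'_{x'})^2/(10s\rho)$, so it violates the stated bound with probability at most $1/10$. Let $\hat a_x$ be the median over the repetitions. By Hoeffding's inequality, it fails with probability at most $e^{-2(0.3)^2T}\le e^{-T/6}$.
\end{proof}

The next lemma is a form of the entropic Talagrand inequality, \textit{cf.}~\cite{Co}. We derive it from the inequality of \cite{Ta}: any law $\mu$ on $\mathbb{R}^n$ can be coupled with $\cN(0,\mathbb{I})$ at mean squared distance at most $2\KL(\mu\|\cN(0,\mathbb{I}))$. In particular, the squared norm of the mean of $\mu$ obeys the same bound.

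\begin{lemma}\label{L:couple}
Let $\mu$ be a law on $\mathbb{R}^n$ with $G:=\KL(\mu\|\cN(0,2\mathbb{I}))<\infty$. There are jointly distributed $Z\sim\cN(0,\mathbb{I})$ and $W\sim\mu$ such that
\[
\E\,\KL\bigl(\mathrm{law}(W\mid Z)\,\|\,\cN(Z,\mathbb{I})\bigr)\le2G .
\]
\end{lemma}
\begin{proof}
Draw $W\sim\mu$ and then $Z_0\sim\cN(W/2,\mathbb{I}/2)$. If $\mu$ were $\cN(0,2\mathbb{I})$, then $Z_0$ and $W-Z_0$ would be independent standard Gaussian vectors. The chain rule therefore gives $G=G_0+G_1$, where
\[
G_0=\KL\bigl(\mathrm{law}(Z_0)\,\|\,\cN(0,\mathbb{I})\bigr),\qquad
G_1=\E\,\KL\bigl(\mathrm{law}(W\mid Z_0)\,\|\,\cN(Z_0,\mathbb{I})\bigr).
\]
Draw $Z\sim\cN(0,\mathbb{I})$, independently of $W$ given $Z_0$, so that $\E\|Z-Z_0\|_2^2\le2G_0$. We also have $\E\|\E[W-Z_0\mid Z_0]\|_2^2\le2G_1$.

The conditional differential entropy of $W$ given $Z$ is at least that given $Z_0$. Hence the divergence in the statement is at most
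\begin{align*}
G_1+\tfrac12\E\|W-Z\|_2^2-\tfrac12\E\|W-Z_0\|_2^2
&=G_1+\E\bigl\langle\E[W-Z_0\mid Z_0],Z_0-Z\bigr\rangle+\tfrac12\E\|Z_0-Z\|_2^2\\
&\le G_1+2\sqrt{G_0G_1}+G_0\le2G .\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{L:scalar}
Let $\theta$ be uniform on $[0,A]$, and let $V=\theta+Z$ with an independent $Z\sim\cN(0,\sigma^2/2)$, where $\sigma\le A/3$. Let $\phi\in\{0,1\}$ be independent of $V$ given $\theta$. Suppose that $f(t)=\E[\phi\mid\theta=t]$ is at most $1/4$ on $[0,A/3]$ and at least $3/4$ on $(2A/3,A]$. Then $I(\theta;\phi\mid V)\ge c\sigma^2/A^2$.
\end{lemma}
\begin{proof}
Let $\theta'$ be a conditionally independent copy of $\theta$ given $V$. By Pinsker's inequality,
\[
I(\theta;\phi\mid V)\ge2\,\E\,\mathrm{Var}(f(\theta)\mid V)=\E\bigl(f(\theta)-f(\theta')\bigr)^2 .
\]
The density of $V$ is at most $1/A$. So the density of $(\theta,\theta')$ at $(t,t')\in[0,A]^2$ is at least $1/A$ times the $\cN(0,\sigma^2)$ density at $t-t'$. In particular, it is at least $c/(A\sigma)$ when $|t-t'|\le2\sigma$.

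Divide $[0,A]$ into $n=\lceil A/\sigma\rceil\ge3$ equal intervals, whose length lies in $[\sigma/2,\sigma]$. Let $f_i$ be the mean of $f$ on the $i$th interval, so that $f_n-f_1\ge1/2$. The Jensen and Cauchy--Schwarz inequalities give
\[
\E\bigl(f(\theta)-f(\theta')\bigr)^2\ge\frac{c\sigma}{A}\sum_{i<n}(f_{i+1}-f_i)^2\ge\frac{c\sigma}{4An}\ge\frac{c\sigma^2}{8A^2}.\qedhere
\]
\end{proof}

\end{document}
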